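# A sharp width threshold for relational generalization in transitive inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In transitive inference (TI), a learner is taught adjacent comparisons in a list and must order the remaining pairs. Lippl et al. proved that norm minimization solves this task when the representation is exchangeable, a symmetry that random networks acquire at infinite width. Here we remove that assumption. For random networks of any fixed depth with any Lipschitz, non-affine activation, we prove that their solution holds on all pairs simultaneously, with small relative error, once the width $H$ is large compared with $ne^{\lambda n}$. Here $n$ is the number of items and $\lambda$ is an explicit function of the conjunctivity factor and the regularization. This scale is sharp. The probability of ordering every pair correctly approaches a continuous function of $H/(ne^{\lambda n})$ that rises from zero to one, and we identify this function. The limit law holds for all $H\ge n^5$, and for every width in the case of one ReLU layer with orthogonal items. We also determine the limiting accuracy below the threshold and, up to a constant factor, the largest deviation from exchangeability that is always harmless.

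## 1 Introduction

Children and many animals that have learned $A>B$ and $B>C$ will choose $A$ over $C$ without further instruction [1–3]. This ability, transitive inference, is a simple case of generalization to combinations that never occurred in training. It therefore offers a useful test of how far general learning principles can explain relational behavior.

Lippl, Kay, Jensen, Ferrera and Abbott [4] showed that one such principle, norm minimization, is sufficient. They considered a linear readout from an **exchangeable** representation, in which the similarity of two trials depends only on whether they agree in both items, one item or neither. They solved this model exactly and found that it ranks lists of every length correctly, unless the representation is fully conjunctive. A finite random network is only approximately exchangeable. Their simulations showed that narrow networks lose accuracy, but their theorem does not cover this case.

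Later theory has kept the symmetry. Lippl and Stachenfeld [5] extended the kernel analysis to general compositional tasks, and treated randomly sampled representations in expectation. Cheng and Lippl [6] solved TI with an exception for exchangeable kernels. A separate literature compares finite random feature models with their kernel limits. Jacot et al. [7] bounded the variance of the predictor for Gaussian features. Wang and Zhu [8] showed that the errors of the two models are close once width sufficiently exceeds sample size, and Kim [9] computed corrections at fixed sample size. These results concern squared error. They do not determine when all the signs required by TI are correct.

Here we answer that question, with a guarantee at every list length and a matching limit law for long lists. The exact solution of [4] is our starting point. We also use the standard resolvent expansion (as in [9]), the layer-by-layer treatment of kernel fluctuations [10, 11], and the distinction between nearly sparse and spread-out vectors from random matrix theory [12]. The main work is to control the prediction noise as the task grows, on the scale of its exponentially small margins.

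## 2 Model setup

There are $n\ge3$ items, numbered from largest to smallest. They are encoded by unit vectors $X_i$ with a common inner product $\varrho\in[0,1)$. A trial is an ordered pair $x=(i,j)$ with $i\ne j$, and its label is $y(x)=\operatorname{sgn}(j-i)$. The training set $T$ contains the trials with $|i-j|=1$. All others are test trials.

The network has $L$ hidden layers of width $H$:

$$g^0(x)=(X_i,X_j)/\sqrt2,\qquad g^\ell(x)=H^{-1/2}\sigma\big(W^\ell g^{\ell-1}(x)\big).$$

The hidden weights are independent standard Gaussians, and $\sigma$ is Lipschitz and not affine. The output is $\hat f(x)=w\cdot g^L(x)$, where $w$ minimizes

$$\sum_{x\in T}\big(\hat f(x)-y(x)\big)^2+\varepsilon\|w\|_2^2,\qquad\varepsilon\ge0.$$

For $\varepsilon=0$ we take the minimizer of least norm, which is also the endpoint of gradient flow from zero. The network **succeeds** if $y(x)\hat f(x)>0$ on every trial. We fix $\sigma,L,\varrho,\varepsilon$ throughout. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these.

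Write $\hat K(x,x')=g^L(x)\cdot g^L(x')$. Its infinite-width limit is the exchangeable kernel

$$K=\kappa\mathbf 1\mathbf 1^\top+\delta J+\gamma I,\qquad J\big((i,j),(i',j')\big)=1_{i=i'}+1_{j=j'},\tag{1}$$

with $\kappa\ge0$ and $\delta,\gamma>0$ (Appendix S1.1). The conjunctivity factor of [4] is $\alpha=\gamma/(\gamma+2\delta)$. Put

$$\mu=\gamma+\varepsilon,\qquad\lambda=\operatorname{arccosh}\Big(1+\frac{\mu}{2\delta}\Big).$$

Without regularization, $\cosh\lambda=1/(1-\alpha)$. The main theorem of [4] states that the predictor $f$ with kernel $K$ satisfies, on test trials,

$$f(i,j)=r_i-r_j,\qquad r_i=\frac{\sinh\big(\lambda(\frac{n+1}2-i)\big)}{2\sinh(\lambda/2)\cosh(\lambda n/2)}.\tag{2}$$

## 3 Results

### 3.1 The ranking system tolerates only exponentially small changes in similarity

Let $d(x)=\min\{i,j,n+1-i,n+1-j\}$ measure how close a trial comes to an end of the list. By (2), the margin on a test trial has order $e^{-\lambda d(x)}$. The compression of intermediate ranks described in [4] thus leaves margins of order $e^{-\lambda n/2}$ at the center. We first ask what this implies for an arbitrary representation, random or not.

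**Proposition 1.** *Every representation whose kernel satisfies*

$$\max_{x,x'}|\hat K(x,x')-K(x,x')|\le c\,e^{-\lambda n/2}/n$$

*succeeds. For all large $n$, some representation satisfying this bound with $C$ in place of $c$ fails.*

The factor $1/n$ arises because a test trial can be perturbed in its similarity to every training trial at once.

### 3.2 A single ratio determines whether a finite network succeeds

In a random network these perturbations partly cancel. Intuitively, $n$ contributions of size $H^{-1/2}$ produce noise of size $\sqrt{n/H}$. Comparing this with the central margins suggests the ratio

$$\omega=\frac{H}{ne^{\lambda n}}.$$

To describe the noise exactly, center the list and extend it infinitely in both directions. Its items are then $\mathbb Z+\nu$, with $\nu=0$ for odd $n$ and $\nu=\frac12$ for even $n$. On the trials of this infinite list, let $G$ be a centered Gaussian array with covariance $AJ+BI$. The constants $A\ge0$ and $B>0$ are given in (S2). For one hidden layer and orthogonal items, $A=2\gamma\delta/\mu^2$ and $B=2\gamma^2/\mu^2$. Define

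$$Z(x)=G(x)-\delta J_{xT}(\delta J_{TT}+\mu I)^{-1}G_T,\qquad\Lambda(s,t)=\frac{|\sinh\lambda t-\sinh\lambda s|}{\sinh(\lambda/2)},$$

$$\Psi_\nu(\omega)=\mathbb P\Big(\sqrt\omega\,\Lambda(x)+y(x)Z(x)>0\text{ for every test trial }x\Big).\tag{3}$$

**Theorem 2.**

**(a)** *For all $n\ge3$, $H\ge1$ and $\tau\in(0,1]$,*

$$\mathbb P\Big(|\hat f(x)-f(x)|<\tau|f(x)|\text{ on every trial}\Big)\ge1-\frac{C}{\tau^2\omega}.$$

**(b)** *Each $\Psi_\nu$ is continuous and strictly increasing, with $\Psi_\nu(0)=0$ and $\Psi_\nu(\infty)=1$. Moreover,*

$$\lim_{n\to\infty}\ \sup_{H\ge n^5}\big|\mathbb P(\text{success})-\Psi_\nu(\omega)\big|=0.$$

**(c)** *For one ReLU layer and orthogonal items, the supremum in (b) may be taken over all $H\ge1$.*

Part (a) extends (2) to finite networks and returns it as $H\to\infty$. Parts (b) and (c) show that the required width cannot be improved. In the stated ranges, the probability of success tends to one exactly when $\omega\to\infty$, and to zero exactly when $\omega\to0$.

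Equivalently, the transition occurs at list length

$$n=\frac{\log H-\log\log H}{\lambda}+O(1).$$

The unregularized ReLU network of [4] has $\alpha\approx0.147$ and $e^\lambda\approx1.785$. On long lists, each additional item therefore requires about 78% more units. To indicate the scale, $\omega=1$ corresponds to $n\approx14$ for 50,000 units and to $n\approx37$ for $10^{11}$ units.

### 3.3 Below the threshold, networks order the ends of the list and guess in the middle

We next locate the errors. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $n\to\infty$ with $H\ge n^5$.*

**(a)** *Uniformly over test trials,*

$$\mathbb P\big(y(x)\hat f(x)>0\big)=\Phi\Big(\sqrt{H/n}\,|f(x)|/s_x\Big)+o(1),$$

*where $s_x\in[c,C]$ is given in (S4).*

**(b)** *If $\log H/(\lambda n)\to\theta\in[0,1]$, the fraction of test trials answered correctly converges in probability to*

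$$1-\tfrac12(1-\theta)^2.$$

Thus about $(2\lambda)^{-1}\log(H/n)$ items at each end support reliable choices, while comparisons between the remaining items are at chance. In particular, overall accuracy tends to one half at every subexponential width $H\ge n^5$.

## 4 Discussion

At infinite width, every partly conjunctive representation orders every list. At finite width, the conjunctivity factor acquires a further role: it sets the exponential rate at which the network must grow. Weight decay increases $\lambda$ and so raises this rate.

The failure below threshold is due to the learning rule. For $H\ge n^5$, the representations of all trials are linearly independent with high probability, so a perfect readout exists (Remark S6). Norm minimization selects a different readout, whose central margins are smaller than the noise. If this principle underlies TI in living subjects, the theory predicts that lengthening a list will enlarge a central region of chance performance.

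Our analysis has limits. Depth is fixed, only the readout is trained, and we do not treat gradient flow stopped at a finite time. Outside the setting of Theorem 2(c), we have not proved failure for $H<n^5$. Finally, the limit laws concern long lists, and we have not optimized the constant in the bound for short ones.

## S1 Mathematical companion

Two trials are *identical*, *overlapping* or *distinct* when $J(x,x')$ is 2, 1 or 0. Vectors on $T$ are extended by zero to all trials, $e_x$ is a coordinate vector, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.

### S1.1 The infinite-width kernel

Let $F(\Sigma)=\mathbb E[\sigma(z)\sigma(z)^\top]$ for $z\sim\mathcal N(0,\Sigma)$. Starting from the input kernel $K^0$, set $K^\ell=F(K^{\ell-1})$ and $K=K^L$. The input kernel has the form (1), with $\kappa_0=\varrho$, $\delta_0=(1-\varrho)/2$ and $\gamma_0=0$.

If $K^{\ell-1}$ has this form, an *ideal unit* of layer $\ell$ is

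$$\varphi(i,j)=\sigma\Big(\sqrt{\kappa_{\ell-1}}\,\xi+\sqrt{\delta_{\ell-1}}\,(u_i+v_j)+\sqrt{\gamma_{\ell-1}}\,\zeta_{ij}\Big),$$

where $\xi,u_i,v_j,\zeta_{ij}$ are independent standard Gaussians. Given $\xi$, its entries have a common mean $\bar\varphi_\ell(\xi)$ and covariance matrix

$$Q_\ell=\tilde\delta_\ell(\xi)J+\tilde\gamma_\ell(\xi)I,\tag{S1}$$

where

$$\tilde\delta_\ell=\operatorname{Var}\big(\mathbb E[\varphi(i,j)\mid\xi,u_i]\mid\xi\big),$$

$$\tilde\gamma_\ell=\tfrac14\mathbb E\big[(\varphi(1,3)-\varphi(1,4)-\varphi(2,3)+\varphi(2,4))^2\mid\xi\big].$$

These quantities do not depend on $n$. Hence $K^\ell$ has the form (1), with $\kappa_\ell=\mathbb E\bar\varphi_\ell^2$, $\delta_\ell=\mathbb E\tilde\delta_\ell$ and $\gamma_\ell=\mathbb E\tilde\gamma_\ell$.

**Lemma S1.** *For $\ell\ge1$ we have $\delta_\ell,\gamma_\ell>0$. If $\kappa=\kappa_L=0$, then $\kappa_\ell=0$ for all $\ell\le L$.*

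*Proof.* Assume inductively that $\delta_{\ell-1}>0$. Gaussian convolution is injective on functions of linear growth, so every Gaussian smoothing of $\sigma$ is nonconstant. This gives $\delta_\ell>0$. It also shows that $\kappa_{\ell-1}>0$ implies $\kappa_\ell>0$.

If $\gamma_\ell=0$, the alternating sum above vanishes identically, by continuity. Then $\sigma(s+t)-\sigma(s)-\sigma(t)+\sigma(0)=0$ for all $s,t$, so $\sigma$ is affine, a contradiction. □

An off-diagonal entry of $F(\Sigma)$ depends on a $2\times2$ block of $\Sigma$, and a diagonal entry depends on one variance. At $K^{\ell-1}$ these blocks are positive definite. Differentiating the Gaussian density shows that the entries of $F$ are smooth nearby, with bounds independent of $n$.

Let $\mathcal L_\ell$ be the derivative at $K^\ell$ of the $(L-\ell)$-fold iterate of $F$. It has the form

$$\mathcal L_\ell[E](x,x')=p\,E(x,x')+q\,\big(E(x,x)+E(x',x')\big),$$

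where $p,q$ depend only on $\ell$ and $J(x,x')$. Write $p_\ell,q_\ell$ for their values on distinct trials, so that $p_L=1$ and $q_L=0$.

If $\kappa=0$, every $q_\ell$ vanishes. Indeed, at zero covariance an entry of $F$ is a product of two means. Both means are zero by Lemma S1, so the derivative in either variance is zero.

The constants used in (3) are

$$A=\frac2{\mu^2}\sum_{\ell=1}^Lp_\ell^2\,\mathbb E[\tilde\gamma_\ell\tilde\delta_\ell],\qquad B=\frac2{\mu^2}\sum_{\ell=1}^Lp_\ell^2\,\mathbb E[\tilde\gamma_\ell^2]>0.\tag{S2}$$

### S1.2 The exchangeable solution and its sensitivity

Put $M=K_{TT}+\varepsilon I$, $M_0=\delta J_{TT}+\mu I$ and $a=M^{-1}y_T$, so that $f(x)=K_{xT}a$. Define

$$b_x=e_x-M^{-1}K_{Tx},\qquad b_x^0=e_x-\delta M_0^{-1}J_{Tx}.$$

The centered coordinates of $(i,j)$ are $s=i-\frac{n+1}2$ and $t=j-\frac{n+1}2$. Let $\mathcal W_R$ be the set of test trials with $|s|,|t|\le R$. In particular, $\mathcal W_0$ is empty.

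**Lemma S2.**

1. *We have $\mathbf 1\cdot a=0$, $\|a\|_2^2=2n/\mu^2+O(1)$ and $a^\top Ja=O(1)$. On $T$, $c\le y(x)a(x)\le1/\mu$ and $y(x)f(x)\ge\gamma/\mu$.*
2. *On test trials, $y(x)f(x)\asymp e^{-\lambda d(x)}$. For $R\ge0$, the sum of $f(x)^{-2}$ over test trials outside $\mathcal W_R$ is at most $Ce^{\lambda(n-R)}$.*
3. *The norms $\|M^{-1}\|_{\infty\to\infty}$, $\|b_x^0\|_1$ and $\|b_x\|_1$ are at most $C$. Also $\|b_x-b_x^0\|_\infty\le C/n$ and $\kappa|\mathbf 1\cdot b_x|\le C/n$.*
4. *For each $k$, $b_x^0$ is within $Ce^{-ck}$ in $\ell^1$ of a vector supported on trials whose items lie within $k$ of the items of $x$. The same holds on the infinite list, and the two approximating vectors agree if $d(x)>k+1$.*

*Proof.* (1) We recall the calculation of [4]. Set $a(k,k+1)=-a(k+1,k)=a_k$. Then $\mathbf 1\cdot a=0$, and $Ma=y_T$ becomes

$$(2\delta+\mu)a_k-\delta(a_{k-1}+a_{k+1})=1,\qquad a_0=a_n=0.$$

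Its solution is

$$a_k=\frac1\mu\Big(1-\frac{\cosh\lambda(k-n/2)}{\cosh(\lambda n/2)}\Big).$$

This gives (2), with $r_i=\delta(a_i-a_{i-1})$. It also gives $0\le a_k\le1/\mu$ and the estimate for $\|a\|_2^2$. The recursion then gives $a_k\ge1/(2\delta+\mu)$ for $0<k<n$. Further, $a^\top Ja=2\delta^{-2}\sum_ir_i^2=O(1)$, and on $T$ we have $f=y-\varepsilon a$.

(2) Let $\rho=\max(|s|,|t|)=\frac{n+1}2-d(x)$. Since $|s-t|\ge2$,

$$2\sinh\lambda\,\cosh\lambda(\rho-1)\le|\sinh\lambda t-\sinh\lambda s|\le2\sinh\lambda\rho.$$

Hence $y(x)f(x)\asymp e^{\lambda(\rho-n/2)}$. At most $C\rho$ trials have a given $\rho$, and $\sum_{\rho>R}\rho e^{-2\lambda\rho}\le Ce^{-\lambda R}$.

(3, 4) The matrix $J_{TT}-2I$ is the adjacency matrix of two disjoint paths. Therefore

$$M_0^{-1}=\frac1{2\delta\cosh\lambda}\sum_{k\ge0}\Big(-\frac{J_{TT}-2I}{2\cosh\lambda}\Big)^k$$

converges geometrically in the $\ell^1$ and $\ell^\infty$ operator norms, uniformly in $n$ and on the infinite list. Since $\|J_{Tx}\|_1\le4$, this bounds $\|b_x^0\|_1$. Truncating the series proves (4).

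Let $\beta=M_0^{-1}\mathbf 1_T$. Then $\|\beta\|_\infty\le C$, and $\mathbf 1\cdot\beta\ge cn$ because $0\prec M_0\preceq(4\delta+\mu)I$. The Sherman–Morrison formula gives

$$M^{-1}=M_0^{-1}-\frac{\kappa\beta\beta^\top}{1+\kappa\mathbf 1\cdot\beta},\qquad b_x=b_x^0-\frac{\kappa\,\mathbf 1\cdot b_x^0}{1+\kappa\mathbf 1\cdot\beta}\,\beta,\qquad\mathbf 1\cdot b_x=\frac{\mathbf 1\cdot b_x^0}{1+\kappa\mathbf 1\cdot\beta}.$$

These identities prove (3). □

For any representation, write $\Delta=\hat K-K$, $\hat M=M+\Delta_{TT}$ and $\hat a=\hat M^{-1}y_T$.

**Lemma S3.** *Whenever $\hat M$ is invertible,*

$$\hat f(x)-f(x)=b_x^\top\Delta\hat a.\tag{S3}$$

*If $\|\Delta\|_{\max}\le\eta\le c/n$, then $\hat M$ is invertible and*

$$\|\hat a-a\|_\infty\le Cn\eta,\qquad|\hat f(x)-f(x)|\le Cn\eta,\qquad|\hat f(x)-f(x)-b_x^\top\Delta a|\le Cn^2\eta^2.$$

*Proof.* Since $\Delta_{TT}\hat a=y_T-M\hat a$,

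$$b_x^\top\Delta\hat a=(\hat K_{xT}-K_{xT})\hat a-K_{xT}M^{-1}(y_T-M\hat a)=\hat f(x)-f(x).$$

We have $\|\Delta_{TT}\|_{\infty\to\infty}\le2n\eta$, so a Neumann series gives $\|\hat M^{-1}\|_{\infty\to\infty}\le C$. The bounds follow from $\hat a-a=-\hat M^{-1}\Delta_{TT}a$ and from $|b_x^\top\Delta\beta|\le Cn\eta\|\beta\|_\infty$ for $\beta$ supported on $T$. □

*Proof of Proposition 1.* The first claim follows from Lemma S3, since every margin of $f$ is at least $ce^{-\lambda n/2}$.

For the second, choose a test trial $x\in\mathcal W_2$ and put

$$\Delta=-\eta\,y(x)\big(e_xy_T^\top+y_Te_x^\top\big),\qquad\eta=Ce^{-\lambda n/2}/n.$$

As $K\succeq\gamma I$ and $\|\Delta\|_{\rm op}\le\eta\sqrt{2n}$, the matrix $K+\Delta$ is a Gram matrix for large $n$. Its training block is unchanged. The margin on $x$ falls by $\eta\,y_T\cdot a\ge cn\eta$, which makes it negative when $C$ is large. □

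### S1.3 Finite width adds Gaussian noise to the ranking system

On the finite list, let $G\sim\mathcal N(0,AJ+BI)$ and define

$$Z_n(x)=b_x^0\cdot G,\qquad s_x^2=(b_x^0)^\top(AJ+BI)\,b_x^0.\tag{S4}$$

On test trials $b_x^0(x)=1$, so $B\le s_x^2\le C$. The same bounds hold for the variance of $Z(x)$. Lemma S2(4) has two further consequences:

- On each fixed window $\mathcal W_R$, $Z_n$ converges in law to $Z$ along each parity of $n$.
- For both $Z_n$ and $Z$, the covariance between two trials is $O(e^{-ck})$ if their sets of items are at distance at least $k$.

The next two lemmas are proved in Appendix S2.

**Lemma S4.** *For $H\ge\max(n^5,C)$ there is an event $\Omega$ with $\mathbb P(\Omega^c)\le C/H$ on which $\|\Delta\|_{\max}\le C\sqrt{\log H/H}$, and such that every trial satisfies*

$$\mathbb E\big[1_\Omega(\hat f(x)-f(x))^2\big]\le Cn/H.\tag{S5}$$

*Moreover, let $n\to\infty$ with $H\ge n^5$, and let $x_1,\dots,x_k$ be a fixed number of trials, which may depend on $n$. Then the characteristic functions of*

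$$\Big(\sqrt{H/n}\,\big(\hat f(x_j)-f(x_j)\big)\Big)_{j\le k}\qquad\text{and}\qquad\big(Z_n(x_j)\big)_{j\le k}$$

*differ by $o(1)$ at each point.*

**Lemma S5.** *For one ReLU layer and orthogonal items, $\sup_{H\le n^5}\mathbb P(\text{success})\to0$ as $n\to\infty$.*

**Remark S6.** Let $n$ be large and $H\ge n^5$. On $\Omega$ we have $\|\Delta\|_{\rm op}\le n^2\|\Delta\|_{\max}<\gamma$. Hence $\hat K$ is invertible and some readout fits every trial. Lemmas S2 and S3 also give $y(x)\hat a(x)>0$ on $T$. For $\varepsilon=0$, the interpolant therefore satisfies the optimality conditions of the maximum-margin classifier, as observed in [4] at infinite width. Theorems 2(b) and 3 thus apply to that classifier too.

### S1.4 The width threshold

*Proof of Theorem 2(a).* If $H<\max(n^5,C)$, then $\omega$ is bounded, and the claim is trivial after enlarging its constant. Otherwise, (S5), Markov's inequality and Lemma S2 bound the probability of the complementary event by

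$$\frac CH+\frac{Cn}{\tau^2H}\sum_xf(x)^{-2}\le\frac{C}{\tau^2\omega}.\qquad\square$$

*Proof of Theorem 2(b).* Fix $\nu$, write $\Psi=\Psi_\nu$, and let $\Psi^R$ be the probability (3) restricted to $\mathcal W_R$. Each $\Psi^R$ is continuous, $\Psi^0=1$, and $\Psi^R\downarrow\Psi$. Chebyshev's inequality and the summation in Lemma S2(2) give

$$0\le\Psi^R(\omega)-\Psi(\omega)\le\frac C\omega\sum_{x\notin\mathcal W_R}\Lambda(x)^{-2}\le\frac{Ce^{-\lambda R}}\omega,\tag{S6}$$

where the sum runs over test trials. So $\Psi$ is continuous on $(0,\infty)$ and tends to one.

Taking $k$ trials arbitrarily far apart shows that $\Psi(0)\le2^{-k}$ for every $k$. Hence $\Psi(0)=0$. Continuity at zero follows from $0\le\Psi\le\Psi^R$.

Each $Z(x)$ on a test trial contains its own independent $\mathcal N(0,B)$ summand. Conditionally on everything else, (3) is therefore a product of factors in $(0,1)$, each strictly increasing in $\omega$. For $\omega>0$, the differences between these factors and one have finite expected sum, by the bound used in (S6). The product is thus almost surely positive, and $\Psi$ is strictly increasing.

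For the uniform limit, it suffices to consider sequences with $H\ge n^5$, fixed parity and $\omega\to\omega_*\in[0,\infty]$. The case $\omega_*=\infty$ follows from (a). Otherwise, (2) gives

$$\sqrt{H/n}\,|f(x)|\to\sqrt{\omega_*}\,\Lambda(x)\qquad(x\in\mathcal W_R).$$

By Lemma S4, the probability that all trials in $\mathcal W_R$ are correct tends to $\Psi^R(\omega_*)$. Letting $R\to\infty$ gives $\limsup\mathbb P(\text{success})\le\Psi(\omega_*)$, which settles $\omega_*=0$.

If $\omega_*>0$, then (S5) and Lemma S2 bound the probability of an error outside $\mathcal W_R$, training trials included, by

$$\frac CH+\frac{Cn}H\big(n+e^{\lambda(n-R)}\big)=\frac{Ce^{-\lambda R}}{\omega_*}+o(1).$$

Letting $R\to\infty$ gives the matching lower bound. □

*Proof of Theorem 2(c).* For $H\le n^5$, both $\omega$ and $\Psi_\nu(\omega)$ tend to zero uniformly. Apply Lemma S5. □

*Proof of Theorem 3.* For (a), take any sequence of widths and test trials. Pass to a subsequence on which $s_x$ converges and $\sqrt{H/n}\,|f(x)|$ converges in $[0,\infty]$, and apply Lemma S4.

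For (b), put $k_n=(2\lambda)^{-1}\log(H/n)=\theta n/2+o(n)$. Then

$$\sqrt{H/n}\,|f(x)|\asymp e^{\lambda(k_n-d(x))}.$$

By (a), trials with $d(x)\le k_n-\sqrt n$ are correct with probability $1-o(1)$. Those with $d(x)\ge k_n+\sqrt n$ are correct with probability $\frac12+o(1)$. The second group forms a fraction $(1-\theta)^2+o(1)$ of the test trials, and the trials in neither group form a fraction $o(1)$.

Take two trials of the second group whose sets of items are at least $\sqrt n$ apart. By Lemma S4 and the decay of covariances, both are correct with probability $\frac14+o(1)$, uniformly. Only $o(n^4)$ pairs of trials are closer than this. The variance of the accuracy therefore tends to zero, which proves (b). □

## S2 Detailed mathematical analysis

### S2.1 Prerequisites

Besides Gaussian concentration and the inequalities of Bernstein, Hoeffding, Paley–Zygmund and Berry–Esseen, we use three published results.

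**Square roots** [14, Theorem X.1.1]. Positive semidefinite matrices satisfy $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$.

**Singular values** [13, Theorem 5.39]. Suppose an $N\times k$ matrix has independent sub-Gaussian rows with second-moment matrix $I$. With probability at least $1-2e^{-ct^2}$, its singular values lie within $C\sqrt k+t$ of $\sqrt N$. The constants depend only on the sub-Gaussian norm of the rows.

**Uniform convergence** [15, Theorem 12.5]. Suppose a class of sets picks out at most $N$ subsets of any $m$ points. For $m$ i.i.d. samples, the probability that some set's empirical frequency differs from its probability by more than $t$ is at most $8Ne^{-mt^2/32}$.

### S2.2 Gaussian fluctuations at arbitrary depth

We prove Lemma S4. Put $\eta=\sqrt{\log H/H}$. When $H\ge n^5$, the quantities

$$n\eta,\qquad n\sqrt\eta,\qquad n^2\eta^2\sqrt{H/n},\qquad n^{3/2}/\sqrt H\tag{S7}$$

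are bounded and tend to zero as $H\to\infty$, uniformly in $n$.

**Step 1: linearization.** Let $\hat K^\ell$ be the empirical kernel of layer $\ell$, and let $\mathcal F_\ell$ be generated by the first $\ell$ layers. Given $\mathcal F_{\ell-1}$,

$$\hat K^\ell=\frac1H\sum_{h=1}^H\varphi_h\varphi_h^\top=F(\hat K^{\ell-1})+E^\ell,$$

where $\varphi_h=\sigma(z_h)$, the $z_h$ are independent $\mathcal N(0,\hat K^{\ell-1})$ vectors, and $E^\ell$ is centered.

Let $\Omega_\ell$ be the event that $\|E^k\|_{\max}\le C_1\eta$ for all $1\le k\le\ell$. For $H\ge C$, smoothness of $F$ and induction give $\|\hat K^\ell-K^\ell\|_{\max}\le C\eta$ on $\Omega_\ell$. In particular, on $\Omega_{\ell-1}$ the diagonal of $\hat K^{\ell-1}$ exceeds that of $K^{\ell-1}$ by at most one. The entries of $\varphi_h\varphi_h^\top$ then have bounded sub-exponential norm.

For a suitable $C_1$, Bernstein's inequality shows that each entry of $E^\ell$ exceeds $C_1\eta$ in absolute value with conditional probability at most $2H^{-2}$. There are at most $n^4\le H$ entries. Hence $\Omega=\Omega_L$ satisfies $\mathbb P(\Omega^c)\le2L/H$.

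On $\Omega$, Taylor expansion through the layers gives $\Delta=\sum_\ell\mathcal L_\ell[E^\ell]+O(\eta^2)$ entrywise. By Lemma S3,

$$\hat f(x)-f(x)=\sum_{\ell=1}^LN_\ell(x)+O(n^2\eta^2),\qquad N_\ell(x)=1_{\Omega_{\ell-1}}\,b_x^\top\mathcal L_\ell[E^\ell]\,a.\tag{S8}$$

Given $\mathcal F_{\ell-1}$ and on $\Omega_{\ell-1}$, $N_\ell(x)$ is the centered average of $H$ independent copies of

$$Y_x=b_x^\top\mathcal L_\ell[\varphi\varphi^\top]\,a.$$

**Step 2: covariance for an ideal unit.** We claim that, for an ideal unit of layer $\ell$ and uniformly in $x,x'$,

$$\operatorname{Cov}(Y_x,Y_{x'})=\frac{2n}{\mu^2}\,p_\ell^2\,(b_x^0)^\top\mathbb E[\tilde\gamma_\ell Q_\ell]\,b_{x'}^0+O(\sqrt n).\tag{S9}$$

Each trial is distinct from all but at most four training trials, and $\|b_x\|_1,\|a\|_\infty\le C$. So, up to an error bounded in $L^2$,

$$Y_x=p_\ell(b_x\cdot\varphi)(a\cdot\varphi)+q_\ell(b_x\cdot\varphi^2)(\mathbf 1\cdot a)+q_\ell(\mathbf 1\cdot b_x)(a\cdot\varphi^2),$$

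where squares are taken entrywise. The second term is zero. The third is bounded in $L^2$: if $\kappa>0$ then $|\mathbf 1\cdot b_x|\le C/n$, and if $\kappa=0$ then $q_\ell=0$.

Let $\psi=\varphi-\bar\varphi_\ell(\xi)\mathbf 1$. Since $\sigma$ is Lipschitz, the conditional moments of each $\psi(x)$ are bounded uniformly in $\xi$. Given $\xi$, two families of trials with no overlap between them are independent. Within $\mathcal S=T\cup\{x,x'\}$, each trial overlaps at most six others. Consequently, each trial appears in only boundedly many nonzero conditional fourth cumulants of $\psi$ on $\mathcal S$.

A centered fourth moment is the sum of three products of covariances and the fourth cumulant. It follows that $\|\beta\cdot\psi\|_{L^4}\le C\|\beta\|_2$ for every $\beta$ supported on $\mathcal S$. In particular, $a\cdot\varphi=a\cdot\psi$ has $L^4$ norm $O(\sqrt n)$. Also,

$$b_x\cdot\varphi-b_x^0\cdot\psi=(b_x-b_x^0)\cdot\psi+(\mathbf 1\cdot b_x)\,\bar\varphi_\ell$$

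has $L^4$ norm $O(n^{-1/2})$. Here we use Lemma S2(3), and the fact that $\bar\varphi_\ell=0$ when $\kappa=0$. Thus, up to an error bounded in $L^2$,

$$Y_x=p_\ell(b_x^0\cdot\psi)(a\cdot\psi).\tag{S10}$$

Since $\|Q_\ell a\|_\infty\le C$, we have $(b_x^0)^\top Q_\ell a=O(1)$. The product in (S10) therefore has mean $O(1)$.

Now expand the conditional fourth moment below. The two pairings that match $b^0$ with $a$ are $O(1)$, and the cumulant is at most $C\|b_x^0\|_1\|b_{x'}^0\|_\infty\|a\|_\infty^2=O(1)$. Hence

$$\mathbb E\big[(b_x^0\cdot\psi)(b_{x'}^0\cdot\psi)(a\cdot\psi)^2\mid\xi\big]=\big((b_x^0)^\top Q_\ell b_{x'}^0\big)\big(a^\top Q_\ell a\big)+O(1).$$

By (S1) and Lemma S2(1), $a^\top Q_\ell a=2n\tilde\gamma_\ell/\mu^2+O(1)$. Average over $\xi$. By Cauchy–Schwarz, the error in (S10) contributes $O(\sqrt n)$ to the covariance. This proves (S9).

**Step 3: covariance for an actual unit.** The variable $Y_x$ is a quadratic form in $\varphi$ whose coefficients have absolute sum $O(n)$. On $\Omega_{\ell-1}$, its conditional third absolute moment is therefore $O(n^3)$.

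Likewise, $\operatorname{Cov}(Y_x,Y_{x'})$ is a linear combination, of total weight $O(n^2)$, of terms

$$\operatorname{Cov}\big(\varphi(x_1)\varphi(x_2),\varphi(x_3)\varphi(x_4)\big).$$

Each term depends on a $4\times4$ covariance matrix of preactivations, and the actual and ideal matrices differ by $O(\eta)$. Couple the two Gaussian vectors by applying the square roots of these matrices to one standard Gaussian vector. The square-root inequality and the Lipschitz property show that each term changes by $O(\sqrt\eta)$.

So (S9) holds for actual units, conditionally on $\mathcal F_{\ell-1}$ and on $\Omega_{\ell-1}$, with an additional error $O(n^2\sqrt\eta)$. By (S7), $\mathbb E N_\ell(x)^2\le Cn/H$. Together with (S8), this proves (S5).

**Step 4: the Gaussian limit.** Fix $t_1,\dots,t_k\in\mathbb R$ and put

$$\Theta_\ell=\sqrt{H/n}\sum_jt_jN_\ell(x_j),\qquad\beta=\sum_jt_jb_{x_j}^0,\qquad V_\ell=\frac{2p_\ell^2}{\mu^2}\,\beta^\top\mathbb E[\tilde\gamma_\ell Q_\ell]\,\beta.$$

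On $\Omega_{\ell-1}$, $\Theta_\ell$ is conditionally a sum of $H$ centered i.i.d. variables. Their total variance is $V_\ell+o(1)$, and the sum of their third absolute moments is $O(n^{3/2}/\sqrt H)=o(1)$. Taylor expansion of the characteristic function gives

$$\mathbb E[e^{\mathrm i\Theta_\ell}\mid\mathcal F_{\ell-1}]=e^{-V_\ell/2}+o(1)$$

uniformly on $\Omega_{\ell-1}$. The $V_\ell$ are deterministic and $\mathbb P(\Omega)\to1$. Conditioning successively for $\ell=L,\dots,1$ therefore gives

$$\mathbb E\,e^{\mathrm i\sum_\ell\Theta_\ell}=e^{-\sum_\ell V_\ell/2}+o(1).$$

By (S2), $\sum_\ell V_\ell=\beta^\top(AJ+BI)\beta$, which is the variance of $\sum_jt_jZ_n(x_j)$. By (S7), the remainder in (S8) is $o(\sqrt{n/H})$. This proves Lemma S4. □

### S2.3 Narrow ReLU networks

We prove Lemma S5. The preceding expansion is not available at these widths. Instead we use the fact that a unit that is silent on two training trials leaves one of its input weights partly undetermined.

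By passing to subsequences, assume that $H/n$ is bounded or tends to infinity. "With high probability" means with probability tending to one.

Absorbing $H^{-1/2}$ into the readout, write

$$\hat f=\sum_hw_h\varphi_h,\qquad\varphi_h(i,j)=(u_{hi}+v_{hj})_+,$$

with independent $\mathcal N(0,\frac12)$ variables $u_{hi},v_{hj}$. The vector $w$ is a function of the training features. Success requires $w\neq0$.

Choose $m\asymp n$ sites $i_1,\dots,i_m\in[n/4,3n/4]$, spaced four apart. Put

$$x_k=(i_k,i_k+2),\qquad\bar x_k=(i_k+2,i_k),\qquad D_{kh}=\varphi_h(x_k)-\varphi_h(\bar x_k).$$

The entries of $D$ are i.i.d., symmetric, nondegenerate and sub-Gaussian. Success implies $(Dw)_k>0$ for every $k$.

Given $\tau_n\to0$, call unit $h$ *light* if $|w_h|\le\tau_n\|w\|_2$. Steps 1 and 2 show that, for suitable $\tau_n$ and constants $c_0,C_0$, with high probability success implies

$$\|Dw\|_2^2\le C_0m\|w\|_2^2,\qquad\sum_{h\text{ light}}w_h^2\ge c_0\|w\|_2^2.\tag{S11}$$

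Step 3 shows that success and (S11) together have vanishing probability. In this proof, constants may depend on the bound for $H/n$ when there is one.

**Step 1: $H/n$ bounded.** The singular value bound gives $\|D\|_{\rm op}^2\le C_0m$ with high probability, and hence the first inequality. Take $\tau_n=n^{-1/4}$, so that at most $\sqrt n$ units are not light.

For a fixed unit vector $\beta$, symmetry and the Paley–Zygmund inequality give $\mathbb P((D\beta)_k\le-c)\ge2c$. Halfspaces whose normals have at most $\sqrt n$ nonzero entries pick out $\exp(O(\sqrt n\log n))$ subsets of any $m$ points. By uniform convergence, with high probability every unit vector $\beta$ with such a support has $(D\beta)_k\le-c$ for at least $cm$ indices.

Normalize $\|w\|_2=1$, and suppose that its light part $w'$ has $\|w'\|_2^2<c_0\le\frac34$. Then $\|w-w'\|_2\ge\frac12$, so success requires $(Dw')_k>c/2$ for at least $cm$ indices. This forces $C_0c_0\ge c^3/4$, which is false for small $c_0$.

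**Step 2: $H/n\to\infty$ and $H\le n^5$.** Restrict all kernels and features to $\mathcal S=T\cup\{x_k,\bar x_k:k\le m\}$, and write $\|\beta\|_K^2=\beta^\top K\beta\ge\gamma\|\beta\|_2^2$.

Each Gaussian weight affects at most three trials of $\mathcal S$. Thus $\beta\cdot\varphi_h$ is a $C\|\beta\|_2$-Lipschitz function of the weights, and its mean is at most $\|\beta\|_K$ in absolute value. By Gaussian concentration, the vectors $K^{-1/2}\varphi_h$ have bounded sub-Gaussian norm. Their second-moment matrix is $I$.

Apply the singular value bound with $t=\sqrt n$, first to all these vectors together and then to each one. With high probability,

$$\|K^{-1/2}\Delta K^{-1/2}\|_{\rm op}\le C\sqrt{n/H},\qquad\max_h\|K^{-1/2}\varphi_h\|_2\le C\sqrt n.\tag{S12}$$

In particular, $K/2\preceq\hat K\preceq2K$, and $\hat M$ is invertible. Now $w_h=\varphi_h\cdot\hat a/H$, so

$$\|w\|_2^2=\frac{\hat a^\top\hat K\hat a}H\ge\frac{\|\hat a\|_K^2}{2H},\qquad\max_h|w_h|\le\frac{C\sqrt n\,\|\hat a\|_K}H.$$

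Every unit is therefore light for $\tau_n=C\sqrt{n/H}$. Moreover, $\hat M\hat a=y_T$ and $\|\hat M\|_{\rm op}\le Cn$ give $\|\hat a\|_2\ge c/n$, so $\|w\|_2\ge cn^{-7/2}$.

For a unit vector $t\in\mathbb R^m$, put

$$\beta=\sum_kt_k(e_{x_k}-e_{\bar x_k}),\qquad\beta'=M^{-1}(K\beta)_T,\qquad b=\beta-\beta'=\sum_kt_k(b_{x_k}-b_{\bar x_k}).$$

Since $K_{TT}\preceq M$,

$$\|b\|_K^2=\|\beta\|_K^2-2\beta'^\top M\beta'+\beta'^\top K_{TT}\beta'\le\|\beta\|_K^2=2(2\delta+\gamma).$$

By (S3), Lemma S2(2) and (S12),

$$|t\cdot Dw|=|\beta\cdot f+b^\top\Delta\hat a|\le C\sqrt n\,e^{-\lambda n/4}+C\sqrt{n/H}\,\|\hat a\|_K\le C\sqrt n\,\|w\|_2.$$

Taking the supremum over $t$ proves (S11).

**Step 3: resampling silent units.** Condition on all training features, all $v_{hj}$, and all $u_{hi}$ for which $i$ is not a site. This determines $w$, which we normalize to unit length. The variables $u_{hi_k}$ remain independent, because each training feature involves only one $u$ variable.

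Call $(k,h)$ *free* if, with $i=i_k$,

$$\varphi_h(i,i-1)=\varphi_h(i,i+1)=0,\qquad v_{h,i-1},v_{h,i+1}\in[0,1],\qquad v_{h,i+2}\in[2,3].$$

These events are determined by the conditioning. Unconditionally, they are independent and have a common probability $p>0$. By Hoeffding's inequality and $H\le n^5$, with high probability every unit is free for at least $pm/2$ indices $k$. Assume this and the second inequality in (S11), which is also determined by the conditioning.

For a free pair, $u_{hi}$ is a Gaussian conditioned to lie below $-\max(v_{h,i-1},v_{h,i+1})\in[-1,0]$. Hence $\varphi_h(x_k)\in[0,3]$. Its conditional variance is at least $c$, since it equals $u_{hi}+v_{h,i+2}$ for $u_{hi}\in[-2,-1]$, where the conditional density is bounded below.

Now also reveal every $u_{hi_k}$, except those for which $(k,h)$ is free and $h$ is light. Then

$$(Dw)_k=R_k+U_k,$$

where the $R_k$ are known and the $U_k$ are independent and centered. Each $U_k$ is a sum of independent terms bounded by $3\tau_n$. We have

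$$\operatorname{Var}U_k\le9,\qquad\sum_k\operatorname{Var}U_k\ge c\,c_0\,pm/2.$$

So there are $c_1>0$ and a set $\mathcal K$ of at least $c_1m$ indices with $\operatorname{Var}U_k\ge c_1$.

Fix $t>0$ with $t^2c_1/8>C_0$. The Berry–Esseen error for these $U_k$ is $O(\tau_n)$. For large $n$ and every $k\in\mathcal K$, we therefore have

$$\mathbb P(U_k\le-t)\ge c_2:=\tfrac12\Phi(-t/\sqrt{c_1}),\qquad\mathbb P(U_k>0)\ge\tfrac13.$$

There are two cases.

- If $R_k\le t$ for at least half of $\mathcal K$, the conditional probability of success is at most $(1-c_2)^{c_1m/2}$.
- Otherwise, $R_k>t$ for at least half of $\mathcal K$. By Hoeffding's inequality, with conditional probability at least $1-e^{-cm}$, at least $c_1m/8$ indices have $(Dw)_k>t$. Then $\|Dw\|_2^2>C_0m$, contrary to (S11).

In both cases, success and (S11) hold together with vanishing probability. This proves Lemma S5. □
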